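# Certified Finite Approximation for Universal Probabilistic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the infinite-trace semantics of a probabilistic program can be bounded, with prescribed confidence, from finitely many samples. The finite approximation theorem of Boreale and Collodi bounds this semantics by exact expectations over truncated traces, which Particle Filtering (PF) recovers only in the limit. We first sharpen their bounds and characterize when they converge. We then prove a finite-sample version, in which one run of a particle filter yields intervals valid at all time horizons simultaneously, with no termination or mixing assumption. Finally, we determine the price of such a certificate. Width $\varepsilon$ and confidence $1-\delta$ are obtained, without tuning, at the cost of uncertified PF plus that of $O(\varepsilon^{-1}\log(1/\delta))$ accepted samples of rejection sampling. Rejection alone needs order $\varepsilon^{-2}\log(1/\delta)$ accepted samples in general. Up to constant factors in the cost and in $\varepsilon$, this surcharge is necessary on every program, for every sound black-box procedure.

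## 1. Introduction

A probabilistic program describes a posterior distribution by mixing random sampling with conditioning. In a universal language both operations may occur inside unbounded loops. The meaning of a program is then an expectation over infinite traces, while an inference algorithm sees finitely many finite traces. We ask what can be guaranteed about the former from the latter, and at what cost.

Boreale and Collodi [1] address this question for *Probabilistic Program Graphs* (PPGs). Their finite approximation theorem encloses the semantics between two expressions in a Feynman–Kac (FK) model of horizon $t$. The bounds converge if the program terminates almost surely, and for fixed $t$ they are estimated consistently by PF. As the authors point out [1, App. C], the computed numbers are not certified bounds. Rejection sampling does give guarantees [2], but it forgoes the advantage of PF when the total weight $Z$ of the traces is small.

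We show that the guarantee and the advantage can be combined. After some preliminaries (Sections 2 and 3), we put the finite approximation theorem in optimal form (Section 4). We then consider a filter that resamples by splitting and roulette against a nonincreasing threshold (Section 5). The descendants of one initial particle never weigh more than one in total. Although these families interact through the threshold, products taken across them are exact martingales. These two facts turn the output of the filter into a certificate. Section 6 gives upper and lower bounds on the cost of certification, and Section 7 concludes. Proofs are in Appendix A.

**Main contributions.**

1. Optimal truncation bounds, which converge if and only if the nonterminating traces have zero weight (Theorem 1).
2. A certified finite approximation theorem (Theorem 2). With $N$ initial particles, the intervals are valid at all horizons. They exceed the optimal bounds by $O(\sigma\sqrt{\ell/N}+\ell/(NZ))$, where $\sigma^2$ is at most the asymptotic variance of bootstrap PF and $\ell\approx\ln(1/\delta)+\ln\ln N$.
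3. A tuning-free algorithm whose extra cost over uncertified PF is that of $O(\ln(1/\delta)/\varepsilon)$ accepted samples (Theorem 3), and a matching lower bound for this extra cost on each individual program (Theorem 4).

**Related work.** Lundén et al. [3] prove asymptotic correctness of sequential Monte Carlo for a universal language. Guaranteed posterior bounds are computed by static analysis in [4, 5, 6]. These methods read the program text, so our lower bound does not apply to them. Theorem 1 is an elementary refinement of [1], close in spirit to the residual-mass bounds of [6].

Concentration inequalities for PF, from [7] to the recent [8], involve stability or oscillation constants of the model, which are unknown for an arbitrary program. Horizon-free mean square bounds are known for Fleming–Viot systems and multilevel splitting [9, 10]. After normalization they give errors of order $1/(Z\sqrt N)$, however small the true variance is. The variance estimators of [11, 12] adapt to the model, but the resulting intervals are asymptotic. To our knowledge, Theorem 2 gives the first PF intervals for this class of programs that are both valid for every $N$ and adaptive to the variance of the filter.

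Several ingredients are borrowed. Splitting and roulette are classical [13, 14, 15], as is fixing their parameters by a pilot run [16]. Grouping particles by initial ancestor comes from [11, 12], and inverting a product martingale is the betting method of [17]. The three-stage design of Algorithm 2 follows Dagum et al. [18]. They show that estimating the mean $p$ of a $[0,1]$-valued variable of variance $v$, to relative error $\varepsilon$, takes order $\max(v,\varepsilon p)\ln(1/\delta)/(\varepsilon p)^2$ independent samples. Theirs is the closest precedent for Theorem 4, which instead counts single transitions and allows restarts from arbitrary states. Its proof uses the last-exit decomposition of potential theory [20].

## 2. Preliminaries on tail bounds

All functions are assumed measurable. We use the following standard facts [17, 21].

- **(P1)** *Ville.* A nonnegative supermartingale $(X_s)_{s\ge1}$ satisfies $\Pr(\exists s:X_s\ge x)\le \mathrm E[X_1]/x$.
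- **(P2)** *Chernoff.* Let $X$ be a sum of independent Bernoulli variables, with mean $\bar x$. Then $\Pr(X\le \bar x/2)\le e^{-\bar x/8}$, and $\Pr(X\ge 2x)\le e^{-x/3}$ for $x\ge\bar x$.
- **(P3)** *Bernstein.* Let $X_1,\dots,X_n$ be i.i.d. in $[-1,1]$ and let $K>0$. With probability at least $1-2e^{-3K/10}$,
$$\Big|\sum_iX_i-n\mathrm E[X_1]\Big|\le\sqrt{nK\,\mathrm E[X_1^2]}+K .$$
- **(P4)** For $y\ge-\frac12$, $\ln(1+y)\ge y-y^2$. For $y\in[0,1]$, $2^y\le1+y$ and $2^{-y}\le1-y/2$.

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

## 3. Probabilistic programs and their trace semantics

**Probabilistic Program Graphs.** We recall the model of [1]. A *store* is a vector $v\in\overline{\mathbb R}^m$, where $m\geq1$.

**Definition 1 (PPG).** A PPG has finitely many *checkpoints*, each with a score function from stores to $[0,1]$, and finitely many *transitions* $(S,\varphi,\zeta,S')$. Here $\varphi$ is a predicate on stores and $\zeta$ is a Markov kernel on stores. At each checkpoint, every store satisfies the predicate of exactly one outgoing transition. The checkpoint $\mathsf{nil}$ has score $1$, and its only transition is an identity self-loop.

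A *state* is a pair $\omega=(v,S)$, and $\mathrm{sc}(\omega)$ is its score. The Markov kernel $\kappa$ fires the enabled transition: it draws a store from $\zeta(v)$ and moves to $S'$. A state is *terminated* if its checkpoint is $\mathsf{nil}$, and *running* otherwise. A finite path is terminated or running according to its last state. We write $1_{\rm run}$ for the indicator of the running paths.

**Trace semantics.** Fix a checkpoint $S\ne\mathsf{nil}$, and let $\omega_1=(0,S),\omega_2,\dots$ be the Markov chain with kernel $\kappa$. Put $\mathrm{wt}_t=\prod_{s\le t}\mathrm{sc}(\omega_s)$, $\mathrm{wt}=\lim_t\mathrm{wt}_t$ and $Z=\mathrm E[\mathrm{wt}]$. Our only standing assumption is $Z>0$, without which the semantics is undefined.

**Definition 2 (observables).** A function $f$ of infinite traces is *termination-determined* if it is constant on the extensions of each terminated path. An *observable* is such a function with values in $[0,1]$. Its semantics is
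$$[\![S]\!]f=\mathrm E[f\cdot\mathrm{wt}]/Z .$$

Functions with values in $[0,M]$ are covered by rescaling. For a function $F$ on paths of length $t$, put
$$\gamma_t(F)=\mathrm E[\mathrm{wt}_t\,F(\omega_1,\dots,\omega_t)],\qquad Z_t=\gamma_t(1),\qquad R_t=\gamma_t(1_{\rm run}),\qquad \rho_t=R_t/Z_t .$$
Both $Z_t$ and $R_t$ are nonincreasing, and $Z\le Z_t\le Z+R_t$.

A *rejection trial* simulates the chain and is rejected at each state $\omega$ with probability $1-\mathrm{sc}(\omega)$. At time $t$ it is *alive* (not yet rejected) with probability $Z_t$, and *active* (alive and running) with probability $R_t$.

**Example 1 (repeated conditioning).** Consider the following program, for $k\ge1$.

```
b ~ B(1/2);
repeat k times { c ~ B(1/2); observe(c == 1) };
return b
```

In its PPG, each of the first $k$ steps draws one coin $c$ and is followed by the score $[c=1]$. The first step also draws $b$, and one further step leads to $\mathsf{nil}$. Thus $Z_s=R_s=2^{1-s}$ for $s\le k+1$, $R_{k+2}=0$ and $Z=2^{-k}$. For the returned value $f$, we have $[\![S]\!]f=1/2$.

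## 4. Finite approximation

On paths of length $t$, let $F_t$ be the value of $f$ if the path is terminated, and $0$ otherwise. Put $\beta_t=\gamma_t(F_t)/Z_t$. In this notation, the finite approximation theorem of [1] states that, when $\rho_t<1$,
$$\beta_t\le[\![S]\!]f\le\frac{\beta_t+\rho_t}{1-\rho_t}.$$
The denominator can be removed, and the condition for convergence can be made exact.

**Theorem 1 (optimal truncation).** *For every observable $f$ and every $t\geq1$,*
$$\beta_t\le[\![S]\!]f\le\beta_t+\rho_t. \tag{1}$$
*These intervals are nested. Their width tends to $\rho_\infty=\mathrm E[\mathrm{wt}\cdot1_{\text{nontermination}}]/Z$.*

Nothing better can be inferred from the first $t$ states. If all paths still running at time $t$ were to terminate at the next step with value $0$, the semantics would be $\beta_t$. With value $1$ it would be $\beta_t+\rho_t$.

**Example 2.** For the drunk man and mouse program of [1], at $t=60$ and $M=2$, the values reported there give the interval $[0.402,1.596]$. The same values inserted in (1) give $[0.402,1.066]$.

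The condition $\rho_\infty=0$ is weaker than almost sure termination. It holds for a program that stops with probability $1/2$ and otherwise loops forever with score $1/2$.

## 5. Feynman–Kac models and certified particle filtering

**The variance of PF.** For a bounded function $F$ on paths of length $s+1$, and a path $x$ of length $s$ ending in $x_s$, define
$$QF(x)=\int\kappa(x_s)(d\omega)\,\mathrm{sc}(\omega)F(x\omega),\qquad
DF(x)=1_{\rm run}(x)\int\kappa(x_s)(d\omega)\,\big(\mathrm{sc}(\omega)F(x\omega)\big)^2 .$$
Then $\gamma_{s+1}(F)=\gamma_s(QF)$, which is the FK recursion. We measure statistical error by
$$\sigma_t^2(f)=\frac1{Z_t^2}\sum_{s<t}Z_s\,\gamma_s(Du_{s+1}),\qquad u_s=Q^{t-s}(F_t-\beta_t). \tag{2}$$
Without the factor $1_{\rm run}$ in $D$, this is the asymptotic variance of the estimate of $\beta_t$ by bootstrap PF with multinomial resampling [19]. So $\sigma_t^2(f)$ is at most that variance. Our proofs use only definition (2).

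**The algorithm.** Multinomial resampling is unsuitable for guarantees uniform in $t$. Even on a program that returns a fair coin at once, it eventually makes all particles equal. We use the following filter instead. A particle is a pair $(x,w)$ of a path and a weight, and it belongs to the *family* of its initial ancestor.

> **Algorithm 1 (threshold filter).** Start $N$ families, each with the single particle $(\omega_1,\mathrm{sc}(\omega_1))$, and set $\theta_0=1$. Particles of weight $0$ are always deleted. For $s=1,2,\dots$:
>
> 1. Choose a threshold $\theta_s\in(0,\theta_{s-1}]$, as any function of the run so far.
> 2. Treat each running particle $(x,w)$ independently. If $w<\theta_s$, keep it with probability $w/\theta_s$ and give it weight $\theta_s$. If $w\ge\theta_s$, replace it by $j=\lfloor w/\theta_s\rfloor$ copies of weight $w/j$.
> 3. Extend each resulting particle by an independent draw from $\kappa$, and multiply its weight by the new score.
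>
> Terminated particles repeat their last state and keep their weight, at no cost.

All running particles advance in lock-step, as in the vectorized filter of [1].

Let $\Gamma^i_s(F)$ be the sum of $wF(x)$ over the particles of family $i$ at the start of iteration $s$. Put $W_s^i=\Gamma_s^i(1)$ and $W_s=\sum_iW^i_s$. The *standard rule* for thresholds is
$$\theta_s=\min(\theta_{s-1},W_s/N).$$
If $W_s=0$, no particles are left and the threshold plays no further role.

**Lemma 1 (families).** *The following hold for every threshold rule.*

**(a)** *$W^i_s\le1$ for all $i$ and $s$.*

**(b)** *Given the run up to the choice of $\theta_s$, the families at time $s+1$ are independent. For bounded $F$, the variable $\Gamma^i_{s+1}(F)$ has conditional mean $\Gamma^i_s(QF)$ and conditional variance at most $2\theta_s\Gamma^i_s(DF)$. The conditional mean number of draws made by family $i$ in iteration $s$ is at most $\Gamma^i_s(1_{\rm run})/\theta_s$.*

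**(c)** *If bounded functions $g_s$ satisfy $g_s=Qg_{s+1}$, then $\prod_i(1+\Gamma_s^i(g_s))$ is a martingale. In particular, for bounded $F$,*
$$\mathrm E\prod_{i=1}^N\big(1+\Gamma^i_t(F)\big)=\big(1+\gamma_t(F)\big)^N. \tag{3}$$

**The certificate.** Fix $\delta\in(0,1)$, and put
$$J=\lceil\log_2N\rceil+3,\qquad \Lambda=\{2^{-1},\dots,2^{-J}\},\qquad \ell=\ln(2J/\delta).$$
A candidate value $y\in[0,1]$ is *refuted at time $t$* if
$$\max_{\lambda\in\Lambda}\ \prod_{i=1}^N\Big(1+\lambda\big(\Gamma_t^i(F_t)-yW^i_t\big)\Big)\ge e^{\ell}. \tag{4}$$
Intuitively, the product is the capital of a gambler who bets on each family that the semantics exceeds $y$. Let $L_t(f)$ be the supremum of the refuted values, or $0$ if there are none, and let $U_t(f)=1-L_t(1-f)$. The left side of (4) is nonincreasing in $y$, so both endpoints can be found by bisection. Computing them requires no knowledge of $Z$ or $\sigma_t$.

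**Theorem 2 (certified finite approximation).** *Consider any PPG, any observable $f$ and any $N\ge1$.*

**(a)** *Under any threshold rule, with probability at least $1-\delta$,*
$$L_t(f)\le[\![S]\!]f\le U_t(f)\qquad\text{for all }t\ge1 .$$

**(b)** *Under the standard rule, for each $t$, with probability at least $1-\delta$,*
$$L_t(f)\ge\beta_t-\Delta_t(f),\qquad U_t(f)\le\beta_t+\rho_t+\Delta_t(1-f),$$
*where*
$$\Delta_t(f)=100\left(\sqrt{\frac{\ell\,\min\{\sigma_t^2(f),\,1/Z_t\}}{N}}+\frac{\ell}{NZ_t}\right).$$

**(c)** *Under the standard rule, with probability at least $1-te^{-N/3}$, each of the first $t$ iterations makes at most $2N$ draws.*

By (a), the horizon may be chosen after inspecting the run. Letting $N\to\infty$ in (a) and (b) gives (1), and hence the theorem of [1]. Since $Z_t\ge Z$, the error $\Delta_t$ tends to $0$ uniformly in $t$. So if $\rho_\infty=0$, the bound on the width tends to $0$ as $N$ and $t$ grow, at arbitrary relative speeds. The constant $100$ is not optimized and does not enter the computed interval.

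**Example 3.** In Example 1 take $t=k+2$. Then $u_s=(b-\frac12)2^{s-k-1}$ for $2\le s\le k+1$. Each of the first $k$ terms of (2) contributes $1/2$ and the last contributes $1/4$. Hence $\sigma_t^2(f)=\sigma_t^2(1-f)=(2k+1)/4$, and the certified width is
$$O\big(\sqrt{k\ell/N}+2^k\ell/N\big).$$
By comparison, $N\ge2^k$ rejection trials have a standard error of order $\sqrt{2^k/N}$.

## 6. The cost of certification

We now ask how many transitions must be simulated to certify a given accuracy. Throughout this section, $0<\varepsilon<1/2$ and $0<\delta\le1/8$.

**Definition 3 (black-box procedures).** A *black-box procedure* is a randomized, adaptive algorithm that accesses the program and the observable only through the following operations.

- It may submit any state $\omega$ and receive a fresh sample from $\kappa(\omega)$. This is a *call*.
- At no cost, it may evaluate $\mathrm{sc}$ at any state and $f$ at any terminated path.

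If it halts, it returns an interval of width at most $\varepsilon$. It is *$(\varepsilon,\delta)$-sound* if, for every PPG with $Z>0$ and every observable, the probability of returning an interval that misses $[\![S]\!]f$ is at most $\delta$.

Costs will be expressed through
$$t(\varepsilon)=\min\{t:R_t\le\varepsilon Z\},\qquad \tau_t=\sum_{s<t}R_s,\qquad \pi_t=\sum_{s<t}\rho_s\le t-1,$$
with $\min\emptyset=\infty$. Thus $\tau_t$ is the mean number of calls made by a rejection trial cut off at time $t$.

**An upper bound.** The next algorithm uses a pilot run to choose the horizon and the thresholds. The thresholds are balanced so that a whole family costs about as much as one rejection trial. Here $C_0$ and $C_1$ are sufficiently large absolute constants, and $0/0=0$.

> **Algorithm 2 (tuning-free certification).** Put $a=\varepsilon/C_0$ and $K=\lceil C_1\ln(1/\delta)\rceil$.
>
> 1. *Pilot.* Use one sequence of independent rejection trials, resuming them as needed. For $N=1,2,4,\dots$, advance the first $N$ trials to the first time $t$ at which at most $K$ of them are active. Stop if at least $K/a$ of them are alive at that time. For the final $N$ and $t$, let $z_s$ and $r_s$ be the numbers alive and active at time $s$. Set
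> $$n=\frac{\sum_{s<t}r_s}{\sum_{s<t}r_s/z_s},\qquad\theta_s=\min(1,z_s/n).$$
> 2. *Variance.* Run Algorithm 1 to time $t$ with $N$ families and these thresholds. Writing $A_i=\Gamma^i_t(F_t)$, compute $\tilde\beta=\sum_iA_i/W_t$ and $\hat V=\sum_i(A_i-\tilde\beta W^i_t)^2$.
> 3. *Estimate.* Repeat with the same thresholds and $N'=N\lceil1+\hat V/K\rceil$ fresh families. Return the interval of width $\varepsilon$ centered at the new ratio $\hat\beta=\sum_iA_i/W_t$.

**Theorem 3 (cost of certification).** *Algorithm 2 is $(\varepsilon,\delta)$-sound. Suppose that $t^*=t(\varepsilon/(32C_0))$ is finite. Then the algorithm halts with probability at least $1-\delta$. With probability at least $3/4$, it halts within*
$$C\ln\frac1\delta\left(\frac{\tau_{t^*}}{\varepsilon Z}+\frac1{\varepsilon^2}\min\Big\{\sigma_{t^*}^2(f)\,\pi_{t^*},\ \frac{\tau_{t^*}}Z\Big\}\right) \tag{5}$$
*calls, where $C$ is an absolute constant.*

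The first term of (5) is the cost of about $\ln(1/\delta)/\varepsilon$ accepted samples. The second is at most the smaller of two familiar costs. One is that of bootstrap PF, with the number of particles suggested by its central limit theorem. The other is that of rejection sampling with Hoeffding's inequality.

**A lower bound.** The first term cannot be avoided, even by a procedure designed with the given program in mind. A region of the state space that is sampled too sparsely could conceal a rare exit that changes the answer.

**Theorem 4 (lower bound on every program).** *Fix any PPG and any observable. If an $(\varepsilon,\delta)$-sound procedure halts on this input within $B$ calls with probability at least $1/2$, then*
$$B\ \ge\ \frac{\ln(1/\delta)}{150}\cdot\frac{\tau_{t(12\varepsilon)}}{\varepsilon Z}.$$

Hence, whenever the first term of (5) dominates, Algorithm 2 is optimal on that program among all sound black-box procedures, up to constant factors in the cost and in $\varepsilon$. We also obtain an exact replacement for the termination hypothesis in the tightness theorem of [1].

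**Corollary 1 (tightness).** *For a given PPG, observable and $\delta$, the following are equivalent.*

1. *$\rho_\infty=0$.*
2. *For every $\varepsilon$, some $(\varepsilon,\delta)$-sound procedure halts on this input with probability at least $3/4$.*

**Example 4.** In Example 1, $1\le\tau_{k+2}<2$ and $\pi_{k+2}=k+1$. For $\varepsilon<1/12$, the number of calls that is necessary and sufficient for certification is
$$\Theta\Big(\ln\frac1\delta\,\Big(\frac{2^k}\varepsilon+\frac{k^2}{\varepsilon^2}\Big)\Big).$$
Theorems 3 and 4 give all of this except the necessity of the second term, which is proved in Appendix A. Rejection sampling needs order $2^k\varepsilon^{-2}\ln(1/\delta)$ calls. For $\varepsilon\ge k^22^{-k}$, Algorithm 2 therefore saves a factor of order $1/\varepsilon$.

## 7. Conclusion

We have extended the finite approximation theorem for PPGs from exact expectations to the output of a sampler.

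**Certified bounds (Sections 4 and 5).** One run of a threshold filter bounds the infinite-trace semantics at all horizons. The width consists of the optimal truncation gap, a term governed by the variance of PF, and a term of order $\ell/(NZ)$.

**The price of a guarantee (Section 6).** Certification adds the cost of about $\ln(1/\delta)/\varepsilon$ accepted samples to that of PF, and no black-box method can avoid this on any program. A dependence on $1/Z$ thus remains, and removing it requires information beyond samples.

**Future directions.** The second term of (5) is optimal in Example 4, but we do not claim that it is optimal on every program. Thresholds that depend on the state may improve it. As in [1], scores lie in $[0,1]$ and upper bounds require a bounded observable. Static bounds on future weights are a natural way to relax both restrictions. The algorithms have not been evaluated experimentally.

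## Appendix A. Proofs

Throughout, $\mu=[\![S]\!]f$.

### Proof of Theorem 1

For a path $x$ of length $s$, let $g_s(x)$ be the expectation of $(f-\mu)\prod_{j>s}\mathrm{sc}(\omega_j)$ when $x$ is continued according to $\kappa$. By the Markov property,
$$g_s=Qg_{s+1},\qquad \gamma_s(g_s)=\mathrm E[(f-\mu)\,\mathrm{wt}]=0.$$
On terminated paths $g_s=F_s-\mu$, and on all paths $-\mu\le g_s\le1-\mu$. Therefore
$$F_s-\mu\ \le\ g_s\ \le\ F_s+1_{\rm run}-\mu. \tag{6}$$
Taking $s=t$, applying $\gamma_t$ and dividing by $Z_t$ gives (1).

The quantity $\gamma_t(F_t)=\mathrm E[f\cdot\mathrm{wt}\cdot1_{\omega_t\text{ terminated}}]$ is nondecreasing in $t$, and $Z_t$ is nonincreasing. So $\beta_t$ is nondecreasing. The same argument for $1-f$ shows that $1-\rho_t-\beta_t$ is nondecreasing, so the intervals are nested. Finally, $Z_t\to Z$ and $R_t\to\rho_\infty Z$ by dominated convergence. ∎

### Proof of Lemma 1

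(a) Give each particle a *capacity* $c$. Initial particles have capacity $1$. A split into $j$ copies gives each copy capacity $c/j$, and no other operation changes capacities. The total capacity of a family is thus at most $1$.

We claim that at the start of iteration $s$ every particle has $w\le c$, and every running particle has $c\ge\theta_{s-1}$. This holds for $s=1$. A survivor of the roulette gets weight $\theta_s\le\theta_{s-1}\le c$. After a split, $c/j\ge w/j\ge\theta_s$. Multiplication by a score cannot increase a weight. The claim follows by induction, and it implies (a).

(b) Once $\theta_s$ is fixed, distinct particles are treated independently. It suffices to consider the contribution $X$ of the offspring of one particle $(x,w)$ to $\Gamma^i_{s+1}(F)$.

- If $x$ is terminated, then $X=wQF(x)$ deterministically.
- If $x$ is running and $w<\theta_s$, then $\mathrm E[X]=wQF(x)$ and $\mathrm E[X^2]=w\theta_sDF(x)$. The mean number of draws is $w/\theta_s$.
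- If $x$ is running and $w\ge\theta_s$, there are $j\le w/\theta_s$ draws, and $w/j<2\theta_s$. Then $\mathrm E[X]=wQF(x)$ and $\mathrm{Var}(X)\le j(w/j)^2DF(x)\le2\theta_swDF(x)$.

Summing over the family proves (b).

(c) By (b), the conditional mean of $\prod_i(1+\Gamma^i_{s+1}(g_{s+1}))$ is $\prod_i(1+\Gamma^i_s(Qg_{s+1}))$. For (3), take $g_s=Q^{t-s}F$, and use $\Gamma^i_1=\gamma_1$ and $\gamma_1(Q^{t-1}F)=\gamma_t(F)$. ∎

### Proof of Theorem 2

(a) Take $g_s$ as in (6), and let $\lambda\in\Lambda$. By Lemma 1(a,c), the product $X_s^\lambda=\prod_i(1+\lambda\Gamma^i_s(g_s))$ is a nonnegative martingale with $X^\lambda_1=1$. For $y\ge\mu$, (6) gives
$$0\le1+\lambda\big(\Gamma^i_s(F_s)-yW^i_s\big)\le1+\lambda\Gamma^i_s(g_s).$$
So if some $y\ge\mu$ is ever refuted, then some $X^\lambda$ reaches $e^\ell$. By (P1), this has probability at most $Je^{-\ell}=\delta/2$. The same argument applies to $1-f$.

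(b) We show that the bound on $L_t(f)$ fails with probability at most $3e^{-\ell}\le\delta/2$. The bound on $U_t(f)$ is the same statement for $1-f$.

Write $z=NZ_t$, $\Delta=\Delta_t(f)$ and $\bar\sigma^2=\min\{\sigma_t^2(f),1/Z_t\}$. We may assume $\Delta<\beta_t$, since otherwise there is nothing to prove. Then $z>100\ell$, and in any case $\ell>1$. Put $Y_i=\Gamma^i_t(F_t-\beta_t)$, so that $|Y_i|\le W^i_t\le1$.

*Step 1: weights and thresholds.* By (3) and (P4), $\mathrm E[2^{W_s}]\le e^{NZ_s}$ and $\mathrm E[2^{-W_t}]\le e^{-z/2}$. Markov's inequality gives
$$\Pr(W_s>3NZ_s)\le e^{-NZ_s},\qquad\Pr(W_t<z/2)\le e^{-z/7}.$$
Partition $\{1,\dots,t\}$ into the blocks $\{s:2^jZ_t\le Z_s<2^{j+1}Z_t\}$, for $j\ge0$. If the first element $s'$ of a block has $W_{s'}\le3NZ_{s'}$, then $\theta_s\le W_{s'}/N\le6Z_s$ throughout the block. Also $\sum_je^{-2^jz}\le2e^{-z}$. So, outside an event of probability at most $3e^{-z}+e^{-z/7}\le e^{-\ell}$,
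$$\theta_s\le6Z_s\ \text{ for all }s\le t,\qquad z/2\le W_t\le3z. \tag{7}$$

*Step 2: the sum of squares.* With $u_s$ as in (2), define
$$h_t=0,\qquad h_s=12Z_s\,Du_{s+1}+Qh_{s+1},\qquad H^i_s=\Gamma^i_s(u_s)^2+\Gamma^i_s(h_s)\ge0 .$$
Then $H^i_1=\gamma_1(h_1)=12Z_t^2\sigma_t^2(f)$ and $H^i_t=Y_i^2$. On the event $\theta_s\le6Z_s$, Lemma 1(b) shows that $H^i_{s+1}$ has conditional mean at most $H^i_s$. By conditional independence of the families,
$$1_{\{\theta_r\le6Z_r\text{ for all }r<s\}}\prod_i(1+H^i_s),\qquad s=1,\dots,t,$$
is a supermartingale. By (P1) and (P4), outside a further event of probability at most $e^{-\ell}$, (7) implies
$$(\ln2)\sum_iY_i^2\le12NZ_t^2\sigma_t^2(f)+\ell.$$
It also implies $\sum_iY_i^2\le W_t\le3z$. Combining the two bounds,
$$\sum_iY_i^2\le V:=18NZ_t^2\bar\sigma^2+16\ell. \tag{8}$$

*Step 3: refutation.* The number $\lambda^*=\sqrt{\ell/V}$ is deterministic and lies in $[(34N)^{-1/2},1/4]$. Hence there is $\lambda\in\Lambda$ with $\lambda^*/2<\lambda\le\lambda^*$. By (3), $\prod_i(1-\lambda Y_i)$ has mean $1$. It is therefore less than $e^\ell$ outside a third event of probability at most $e^{-\ell}$. In that case (P4) and (8) give $\lambda\sum_iY_i\ge-\ell-\lambda^2V$.

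Let $y=\beta_t-\Delta$. By (P4), the logarithm of the product in (4) is at least
$$\lambda\sum_i(Y_i+\Delta W^i_t)-\lambda^2\sum_i(Y_i+\Delta W_t^i)^2
\ \ge\ -\ell-3\lambda^2V+\lambda\Delta W_t(1-2\lambda)
\ \ge\ -\ell-3\lambda^2V+\frac{\lambda\Delta z}4 .$$
This is at least $\ell$ if $\Delta z\ge8\ell/\lambda+12\lambda V$. That expression is convex in $\lambda$, so on $[\lambda^*/2,\lambda^*]$ it is at most
$$22\sqrt{\ell V}\le94\,Z_t\bar\sigma\sqrt{N\ell}+88\,\ell\le\Delta z .$$
Thus $y$ is refuted, and $L_t(f)\ge\beta_t-\Delta$.

(c) Suppose that $\theta_s=W_s/N$, which is always so for $s=1$. The number of draws is conditionally a sum of independent Bernoulli variables, some of them constant, with mean at most $N$. By (P2), it exceeds $2N$ with probability at most $e^{-N/3}$.

Otherwise $\theta_s=\theta_{s-1}$, and all running weights are below $2\theta_s$. No particle is then duplicated, so there are no more draws than in the previous iteration. A union bound finishes the proof. ∎

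### Proof of Theorem 3

We first need a uniform estimate for the counts of the pilot.

**Lemma A.1 (nested counts).** *Let $E_1\supseteq E_2\supseteq\dots\supseteq E_\infty$ be events with probabilities $p_s$. Let $c_s$ count the occurrences of $E_s$ in $N$ independent trials, and let $K\ge32$. With probability at least $1-4e^{-K/32}$, every $s$ with $\max(c_s,Np_s)\ge K$ satisfies $Np_s/4\le c_s\le4Np_s$.*

*Proof.* We may assume $c_s=c(p_s)$, where $c(p)$ counts how many of $N$ independent uniform variables are at most $p$. Put $q_j=\min(1,2^jK/(4N))$ for $j\ge0$. By (P2), we have $Nq_j/2\le c(q_j)\le2Nq_j$ for all $j$, except with probability at most $\sum_j2e^{-2^jK/32}\le4e^{-K/32}$.

If $p_s\ge q_0$, the conclusion follows by monotonicity from the neighbouring grid points. If $p_s<q_0$, both $c_s$ and $Np_s$ are less than $K$. ∎

Assume $a\le1/200$ and $K\ge32$. Implied constants below do not depend on $a$ or $K$. We say that a statement holds *typically* if it fails with probability $\lesssim e^{-K/32}$, conditionally on the earlier stages.

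*Stage 1.* Let $N_0=K/(aZ)$. There are at most nine powers of two in $[N_0/32,8N_0]$. Call the smallest $N_-$ and the largest $N_+$, so that $N_-<N_0/16$ and $N_+>4N_0$. Typically, for each of these sizes, the conclusion of Lemma A.1 holds both for the active counts and for the alive counts. Among the latter we include the event "never rejected", of probability $Z$. Assume that this is the case.

An alive trial is either active or never rejected. So in a round with $N\le N_-$, the number alive at the end is at most $K+\max(K,4N_-Z)<K/a$, and the pilot does not stop. With $N=N_+$, at least $N_+Z/4>K/a$ trials are alive at all times, so the pilot stops if it completes that round. Hence, if the pilot stops, $N_-\le N\le N_+$.

At that point $r_t\le K$, while $r_s>K$ for $s<t$ and $z_s\ge K/a$ for $s\le t$. Since $z_1=r_1$, we have $t\ge2$, and $n$ is well defined. Lemma A.1 gives
$$NR_t\le4K,\qquad r_s\asymp NR_s\ \ (s<t),\qquad z_s\asymp NZ_s\ \ (s\le t). \tag{9}$$
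It follows that
$$R_t\le128aZ,\qquad Z\le Z_t\le2Z,\qquad 6K\le NZ_t\asymp K/a,\qquad n\asymp N\tau_t/\pi_t. \tag{10}$$

If $t^*=t(a/32)$ is finite, then $N_+R_{t^*}\le K/4$. By Lemma A.1, at most $K$ of the first $N_+$ trials are active at time $t^*$. So the pilot does stop, with $t\le t^*$.

*Stage 2.* Condition on the pilot. The thresholds are now fixed, so the families are i.i.d. Put $Y_i=A_i-\beta_tW^i_t$ and $v=\mathrm E[Y_1^2]$. By Lemma 1,
$$\mathrm E[Y_i]=0,\qquad\mathrm E[W_t^i]=Z_t,\qquad|Y_i|\le W^i_t\le1,\qquad v\le Z_t .$$
For variables in $[0,1]$ whose sum has mean $\bar x$, the deviation allowed by (P3) is at most $\bar x/2+3K/2$. Applying (P3) to $W^i_t$, $Y_i$ and $Y_i^2$, we find that typically
$$W_t\asymp K/a,\qquad\Big|\sum_iY_i\Big|\lesssim K/\sqrt a,\qquad\sum_iY_i^2+K\asymp Nv+K .$$
Since $\tilde\beta-\beta_t=\sum_iY_i/W_t$ and $\sum_i(W^i_t)^2\le W_t$, the triangle inequality gives
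$$\Big|\hat V^{1/2}-\Big(\sum_iY_i^2\Big)^{1/2}\Big|\le\frac{|\sum_iY_i|}{\sqrt{W_t}}\lesssim\sqrt K .$$
Therefore the ratio $j=N'/N$ satisfies
$$j\asymp1+Nv/K. \tag{11}$$

*Stage 3 and soundness.* By (11), $N'v\lesssim j^2K$. For the fresh families, (P3) typically gives $|\sum_iY_i|\lesssim jK$ and $W_t\asymp jK/a$. Thus $|\hat\beta-\beta_t|\lesssim a$. By Theorem 1 and (10), $|\beta_t-\mu|\le\rho_t\le128a$.

So $|\hat\beta-\mu|\le\varepsilon/2$ once $C_0$ is large enough. The total probability of the exceptional events is at most $\delta$ once $C_1$ is large enough. This proves soundness, whether or not $t^*$ is finite, and it proves the claim on halting.

*Cost.* Suppose that $t^*<\infty$ and that the pilot is typical. Stage 1 then costs no more than running the first $N_+$ trials to time $t^*$. The mean of the latter cost is $N_+\tau_{t^*}\lesssim K\tau_{t^*}/(aZ)$.

By Lemma 1(b), (9) and (10), the mean cost of one family is at most
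$$\sum_{s<t}\frac{R_s}{\theta_s}\le\tau_t+n\sum_{s<t}\frac{R_s}{z_s}\lesssim\tau_t. \tag{12}$$

It remains to bound $v$. Let $u_s$ be the functions in (2) for the horizon $t^*$, and put $X=\Gamma^1_t(u_t)$. The martingale $\Gamma^1_s(u_s)$ starts at $0$. By (9) and (10), $\theta_s\lesssim Z_s\pi_t/\tau_t$. Summing the conditional variances in Lemma 1(b) gives
$$\mathrm E[X^2]\le2\sum_{s<t}\theta_s\gamma_s(Du_{s+1})\lesssim\frac{\pi_t}{\tau_t}Z^2\sigma^2_{t^*}(f).$$
As in (6), $0\le u_t-(F_t-\beta_{t^*})\le1_{\rm run}$. By Theorem 1, $0\le\beta_{t^*}-\beta_t\le\rho_t$. Hence $|Y_1-X|\le\rho_tW^1_t+\Gamma^1_t(1_{\rm run})$, and
$$\mathrm E[(Y_1-X)^2]\le2\rho_t^2Z_t+2R_t\le4R_t\le16K/N.$$
Together with $v\le2Z$, this yields
$$v\lesssim\frac KN+\min\Big\{\frac{\pi_t}{\tau_t}Z^2\sigma_{t^*}^2(f),\ Z\Big\}.$$
By (11) and (12), given typical earlier stages, the mean cost of each of Stages 2 and 3 is
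$$\lesssim N\Big(1+\frac{Nv}K\Big)\tau_t\lesssim\frac{K\tau_t}{aZ}+\frac K{a^2}\min\Big\{\sigma^2_{t^*}(f)\,\pi_t,\ \frac{\tau_t}Z\Big\}.$$
Since $t\le t^*$, this is of order at most (5). By Markov's inequality, each of the three costs exceeds $24$ times the bound on its mean with probability at most $1/24$. Adding the probability $\delta\le1/8$ of the exceptional events completes the proof. ∎

### Proof of Theorem 4

Abort the procedure when it attempts to exceed $B$ calls. This preserves soundness. For a set $A$ of running states, let $\nu(A)$ be the mean number of calls made at states of $A$ on the given input. The measure $\nu$ has total mass at most $B$.

*Step 1: the sparsely sampled region.* Fix $q\in(0,1)$. Let $\xi_1,\xi_2,\dots$ be the states visited by a rejection trial while it is active, where the trial is also killed independently with probability $1-q$ after each visit. This is a Markov chain with finite lifetime, and $\xi_s$ exists with probability $q^{s-1}R_s$. Its occupation measure $G(A)=\sum_s\Pr(\xi_s\in A)$ is finite. Put
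$$\lambda=\frac{\ln(1/(4\delta))}{25\,\varepsilon Z}.$$
The Hahn decomposition of $\nu-\lambda G$ splits the running states into sets $A$ and $A^c$, with $\nu\le\lambda G$ on subsets of $A$ and $\nu\ge\lambda G$ on subsets of $A^c$. Let $p$ be the probability that $\xi$ visits $A$. We claim that
$$p<6\varepsilon Z. \tag{13}$$
Given the claim,
$$B\ge\nu(A^c)\ge\lambda G(A^c)\ge\lambda\sum_s\big(q^{s-1}R_s-6\varepsilon Z\big)_+ .$$
Let $q\uparrow1$. For $s<t(12\varepsilon)$ we have $R_s-6\varepsilon Z\ge R_s/2$, so $B\ge\lambda\tau_{t(12\varepsilon)}/2$. Since $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$ for $\delta\le1/8$, the theorem follows.

To prove (13), suppose that $p\ge6\varepsilon Z$.

*Step 2: placing a rare exit.* Let $\eta_0=3\varepsilon Z/p\le1/2$. For $x\in A$ put
$$\eta(x)=\eta_0\Pr(\xi\text{ never visits }A\text{ after time }1\mid\xi_1=x),$$
and put $\eta=0$ outside $A$. A trajectory that visits $A$ has exactly one last visit to it. By the Markov property,
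$$\int\eta\,dG=\eta_0p=3\varepsilon Z,\qquad \mathrm E\Big[\sum_s\eta(\xi_s)\,\Big|\,\xi_1=x\Big]\le\eta_0\quad\text{for every }x .$$
Mark each visit $\xi_s$ independently with probability $\eta(\xi_s)$. The mean number of marks is $3\varepsilon Z$. After the first mark, the conditional mean number of further marks is at most $\eta_0$. Hence
$$\Pr(\text{some visit is marked})\ge\frac{3\varepsilon Z}{1+\eta_0}\ge2\varepsilon Z. \tag{14}$$

*Step 3: two alternative inputs.* The stores occurring in the trace $(\omega_s)$, and in the queries and answers of the procedure on the given input, form a countable family of random variables. Their laws have only countably many atoms. So there is a store $v^*$ that almost surely occurs in none of them.

Modify the PPG at each checkpoint $S'\ne\mathsf{nil}$ as follows.

- Set the score of $v^*$ to $1$.
- Exclude $v^*$ from the existing predicates, and add the transition $(S',[v=v^*],\mathrm{id},\mathsf{nil})$.
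- On each existing outgoing transition, replace $\zeta(v)$ by $(1-\eta(v,S'))\,\zeta(v)+\eta(v,S')\,\delta_{v^*}$, where $\delta_{v^*}$ is the point mass at $v^*$.

The result is a PPG. From a state $x$ it is *diverted* to $v^*$ with probability $\eta(x)$, and it then terminates without further loss of weight. For $b\in\{0,1\}$, let $f_b$ equal $b$ on traces whose first terminated state has store $v^*$, and $f$ on all other traces. Both $f_0$ and $f_1$ are observables.

The diverted traces have total weight
$$H=\sum_s\mathrm E\Big[\mathrm{wt}_s\,\eta(\omega_s)\prod_{r<s}(1-\eta(\omega_r))\Big],$$
where the expectation refers to the original program. The probability in (14) is the same sum with additional factors $q^{s-1}$, so $H\ge2\varepsilon Z$. The undiverted traces have total weight at most $Z$. The semantics $\mu_b$ of $f_b$ in the modified program is therefore defined, and
$$\mu_1-\mu_0\ge\frac H{Z+H}\ge\frac{2\varepsilon}{1+2\varepsilon}>\varepsilon .$$

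*Step 4: change of measure.* Let $E_b$ be the event that the procedure returns an interval missing $\mu_b$. No returned interval contains both values. So, on the original input, $\Pr(E_b)\ge1/4$ for some $b$.

Let $x_1,x_2,\dots$ be the states at which calls are made, and put $X=-\sum_j\ln(1-\eta(x_j))$. Since $\eta\le1/2$ and $\eta$ vanishes outside $A$, on the original input
$$\mathrm E[X]\le2\int\eta\,d\nu\le2\lambda\int\eta\,dG=6\lambda\varepsilon Z .$$
Realize each call to the modified program by first tossing the coin that decides diversion. If no call is diverted, the procedure almost surely sees exactly what it sees on the original input. Thus the probability of $E_b$ on the modified input, with observable $f_b$, is at least $\mathrm E[1_{E_b}e^{-X}]$. By soundness, and by Jensen's inequality conditionally on $E_b$,
$$\delta\ge\mathrm E[1_{E_b}e^{-X}]\ge\tfrac14e^{-4\mathrm E[X]}\ge\tfrac14e^{-24\lambda\varepsilon Z}=\tfrac14(4\delta)^{24/25}>\delta .$$
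This contradiction proves (13). ∎

### Proof of Corollary 1

Recall that $R_t$ decreases to $\rho_\infty Z$. If $\rho_\infty=0$, every $t(\varepsilon)$ is finite and Theorem 3 applies.

Otherwise take $\varepsilon<\rho_\infty/12$. Then $\tau_{t(12\varepsilon)}=\infty$. By Theorem 4, for every finite $B$, a sound procedure halts within $B$ calls with probability less than $1/2$. So it halts with probability at most $1/2$. ∎

### Proof of the remaining claim in Example 4

Let $x=8\varepsilon/k\le2/3$. Modify the program so that, when $b=1$, each coin $c$ equals $1$ with probability $(1+x)/2$. The posterior odds of $b=1$ become $(1+x)^k\ge1+8\varepsilon$. The semantics therefore increases by at least $2\varepsilon/(1+4\varepsilon)>\varepsilon$.

A call draws at most one coin $c$. So the Kullback–Leibler divergence of its original law from its modified law is at most $-\frac12\ln(1-x^2)\le x^2$. By the chain rule, the divergence between the two transcripts, cut off after $B$ calls, is at most $Bx^2$.

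Suppose a sound procedure halts on the original program within $B$ calls with probability at least $1/2$. Consider the event that it returns, within $B$ calls, an interval containing $1/2$. This event has probability at least $3/8$ for the original program, and at most $\delta$ for the modified one. By the data processing inequality,
$$Bx^2\ge\tfrac38\ln(1/\delta)-\ln2\ge\tfrac1{24}\ln(1/\delta).$$
Hence $B\ge k^2\ln(1/\delta)/(1536\,\varepsilon^2)$. ∎
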